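# A curse of dimensionality for the inherent Bellman error of Q-learning in non-linear-quadratic analytic zero-sum games with generic linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares Q-learning solves linear quadratic zero-sum games exactly because the quadratic critics are closed under the Bellman update. This paper studies how nearly a finite basis can have that property in a nonlinear game. The game is deterministic and analytic, with $n$ states, independent input channels and a generic linearization. It is posed on a compact invariant region that reference policies drive to an equilibrium. It is proved that, unless a change of coordinates makes the game linear quadratic near the equilibrium, every critic that is linear in $d$ weights has inherent Bellman error at least $c\,d^{-1/\alpha}$ in the supremum norm, where $\alpha=\max\{n-1,\,2n/3\}$. The constant depends on the problem but not on the basis, which may be discontinuous and designed with full knowledge of the plant. The exponent is attained, up to logarithms, by fully actuated one-player problems with additive input. The result is applied to an H-infinity autopilot model for an F-16 aircraft.

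*Keywords:* Approximate dynamic programming; Q-learning; Zero-sum games; $H_\infty$ control; Inherent Bellman error; Curse of dimensionality

## 1. Introduction

The subject of this paper is the size of the critic that Q-learning needs in a nonlinear discrete-time zero-sum game. Al-Tamimi, Lewis, and Abu-Khalaf (2007), following Bradtke, Ydstie, and Barto (1994), solved the linear quadratic game of $H_\infty$ control without a plant model. Their argument rests on the fact that the Bellman update of a quadratic critic is quadratic. The least-squares fit then has no residual, and every exciting data set gives the same Riccati iteration.

Extensions to nonlinear plants commonly assume a version of this fact. Al-Tamimi, Lewis, and Abu-Khalaf (2008) suppose that each update is solved exactly. Munos and Szepesvári (2008) and Zanette, Lazaric, Kochenderfer, and Brunskill (2020) give guarantees in terms of the *inherent Bellman error*, the largest distance from an updated critic to the critic class. Perolat, Scherrer, Piot, and Pietquin (2015) study the propagation of such errors in games. Golowich and Moitra (2024) and Wu, Sekhari, Krishnamurthy, and Sun (2025) give efficient algorithms when the error is zero. Exactly invariant function spaces appear in Kamran, Milson, and Olver (2000) and Pates and Rantzer (2024).

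Well-known negative results concern selected instances. Tsitsiklis and Van Roy (1996) exhibit a basis for which fitted value iteration diverges. Chow and Tsitsiklis (1989) prove a curse of dimensionality for the worst problem in a Lipschitz class. Neither result excludes the possibility that a given smooth plant has a small, well-designed basis that is almost closed under the update.

That possibility is excluded here, asymptotically, for each individual game in a broad class. Take an analytic game on an invariant region with stabilizing reference policies, independent input channels and a generic linearization (Assumptions 1 and 2). Either it is locally linear quadratic in suitable coordinates, or an inherent Bellman error $\varepsilon$ requires at least

$$c\,\varepsilon^{-\max\{n-1,\;2n/3\}}$$

basis functions. A lookup table of mesh $\varepsilon$ on the state space has about $\varepsilon^{-n}$ entries, so the design of the basis can save at most one dimension. The bound holds even when the optimal Q-function is itself in the basis.

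The proof shows that any nonlinearity forces the critic to represent rapidly oscillating functions. Their updates have a family of kinks that no small linear space can approximate. An F-16 autopilot model illustrates the result.

## 2. Q-function setup for nonlinear discrete-time zero-sum games

Consider the plant

$$x_{k+1}=F(x_k,u_k,w_k)$$

with stage cost $r(x,u,w)$. Here $x\in\mathbb R^n$, the control $u\in\mathbb R^{m_1}$ minimizes, and the disturbance $w\in\mathbb R^{m_2}$ maximizes. We take $m_1\ge1$ and $m_2\ge0$, and write $a=(u,w)$ and $m=m_1+m_2$.

Let $X$ be a compact convex neighborhood of the origin, let $U,W$ be closed balls about the origin, and put $\Omega=X\times U\times W$. The functions $F$ and $r$ are analytic on a neighborhood of $\Omega$, with $F(0)=0$ and $F(\Omega)\subset X$. Norms and distances of functions are supremum norms unless marked otherwise.

For a bounded function $Q$ on $\Omega$, define

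$$\operatorname{val}Q(x)=\inf_{u\in U}\sup_{w\in W}Q(x,u,w),\qquad \mathcal BQ=r+(\operatorname{val}Q)\circ F. \tag{1}$$

The update $\mathcal B$ is nonexpansive. Q-learning fits $Q_{i+1}$ to $\mathcal BQ_i$.

Fix a *reference critic* $Q^\circ$, which is either the first iterate $r=\mathcal B0$ or a fixed point of $\mathcal B$. Put $f(x)=F(x,0)$, and write

$$F=Ax+Da+\text{higher-order terms},\qquad D=[B\ \ E].$$

**Assumption 1.** The function $Q^\circ$ is analytic on a neighborhood of $\Omega$, and vanishes with its gradient at the origin. It satisfies $\partial_aQ^\circ(x,0)=0$ on $X$, and $Q^\circ_{uu}>0$, $Q^\circ_{ww}<0$ on $\Omega$. The spectral radius of $A$ is less than one, and every trajectory of $f$ in $X$ tends to the origin.

With $Q^\circ=r=x^TRx+u^Tu-\gamma^2w^Tw$, this holds on a suitable small region for any plant with a stable linearization. For an unstable plant, one takes for $Q^\circ$ an analytic optimal Q-function with stabilizing saddle-point policies, and measures the actions from those policies.

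By Assumption 1, $V^\circ:=\operatorname{val}Q^\circ=Q^\circ(\cdot,0)$, and

$$Q^\circ=x^TP^\circ x+a^TJa+\text{higher-order terms},$$

with $J_{uu}>0$ and $J_{ww}<0$. Thus $J$ is invertible. Put $S=DJ^{-1}D^T$.

**Assumption 2.** The matrix $A$ is invertible, $D$ has rank $m$, and $(A,D)$ is controllable. No proper subspace of the symmetric matrices contains $P^\circ$ and is closed under both $P\mapsto A^TPA$ and $P\mapsto PSP$.

The last condition has a simple sufficient test. Suppose the eigenvalues $\lambda_i$ and eigenvectors $e_i$ of $A$ satisfy

$$\text{the products }\lambda_i\lambda_j\ (i\le j)\text{ are distinct},\qquad e_i^TP^\circ e_j\neq0\ \text{ for all }i,j. \tag{2}$$

Then the matrices $(A^T)^kP^\circ A^k$ span all symmetric matrices, by a Vandermonde argument. For $m\le n$, Assumption 2 therefore holds on an open dense set of triples $(A,D,P^\circ)$. Note also that $S$ has the same range as $D$.

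**Definition 1.** Fix $\rho>0$. A *critic space* is a finite-dimensional linear space $\mathcal Q$ of bounded functions on $\Omega$. Its *inherent Bellman error* is

$$\varepsilon(\mathcal Q)=\max\Big\{\operatorname{dist}(Q^\circ,\mathcal Q),\ \sup_{Q\in\mathcal Q,\ \|Q-Q^\circ\|\le\rho}\operatorname{dist}(\mathcal BQ,\mathcal Q)\Big\}. \tag{3}$$

An empty supremum is zero. The customary definition takes the supremum over a whole ball about zero in $\mathcal Q$. If that ball has radius at least $\|r\|+\rho$, the customary error is at least (3) with $Q^\circ=r$. Lower bounds on (3) apply to it as well.

**Definition 2.** The game is *linear quadratic in disguise* if there are analytic local coordinates $(\varphi(x),\psi(x,a))$, fixing the origin, in which $F$ is linear and $r,Q^\circ$ are quadratic forms.

After a linear change, such coordinates have identity Jacobian at the origin, and then

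$$\varphi\circ F=A\varphi+D\psi,\qquad Q^\circ=\varphi^TP^\circ\varphi+\psi^TJ\psi. \tag{4}$$

In a linear quadratic game with small $\rho$, the quadratic forms have error zero. Their saddle points are interior, and their values are given by Schur complements.

## 3. The Bellman error of Q-learning with a finite basis

Assumptions 1 and 2 hold throughout this section. Positive constants $c,C$ may depend on the game, $\Omega$, $Q^\circ$ and $\rho$, but never on $\mathcal Q$.

### 3.1. Derivation of the functions that a critic must represent

For bounded $v$ on $X$, put $Tv=\operatorname{val}(Q^\circ+v\circ F)$.

**Lemma 1.** *For every critic space $\mathcal Q$ and every $v$ with $\|v\|\le\rho/2$,*

$$\operatorname{dist}(V^\circ\circ F,\mathcal Q)\le C\varepsilon(\mathcal Q),\qquad \operatorname{dist}((Tv)\circ F,\mathcal Q)\le C\big(\varepsilon(\mathcal Q)+\operatorname{dist}(v\circ F,\mathcal Q)\big).$$

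**Proof.** Let $\|G-Q^\circ\|\le\rho/2$ and $\eta=\operatorname{dist}(G,\mathcal Q)$. If $\eta\le\rho/2$, a nearest element of $\mathcal Q$ is admissible in (3), so $\operatorname{dist}(\mathcal BG,\mathcal Q)\le\eta+\varepsilon(\mathcal Q)$. Otherwise $\operatorname{dist}(\mathcal BG,\mathcal Q)\le\|\mathcal BG\|\le C\eta$.

Apply this to $Q^\circ$, to $Q^\circ+v\circ F$, and to $(1+t)Q^\circ$ for a fixed small $t>0$. The claims follow from

$$\mathcal B((1+t)Q^\circ)-\mathcal BQ^\circ=tV^\circ\circ F,\qquad \mathcal B(Q^\circ+v\circ F)-\mathcal BQ^\circ=(Tv-V^\circ)\circ F.\qquad\square$$

Call a smooth $v$ *small* if $\|v\|_{C^2(X)}<\rho_1$. Here $\rho_1\le\rho/2$ is fixed so that $Q^\circ+v\circ F$ is strongly convex–concave in $(u,w)$, with an interior saddle point $a_v(x)$. By the implicit function theorem, $a_v$ and $Tv$ are smooth and depend continuously on $v$ in $C^\infty(X)$. They are analytic when $v$ is. Put $f_v(x)=F(x,a_v(x))$.

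Let $\mathcal H$ be the smallest linear space that contains $V^\circ$ and contains $Tv$ for each of its small elements $v$. Its elements are analytic and vanish with their gradients at the origin. By Lemma 1, each $v\in\mathcal H$ has a constant $C_v$ such that

$$\operatorname{dist}(v\circ F,\mathcal Q)\le C_v\,\varepsilon(\mathcal Q)\quad\text{for every }\mathcal Q. \tag{5}$$

Let $\bar{\mathcal H}$ be the closure of $\mathcal H$ in $C^\infty(X)$. If a small $v\in\bar{\mathcal H}$ has quadratic part $x^TPx$, the Jacobians of $f_v$ and $a_v$ at the origin are

$$A_P=(I+SP)^{-1}A,\qquad L_P=-J^{-1}D^TPA_P, \tag{6}$$

and $A_P=A+DL_P$. For smooth $e,e'$, define

$$\Gamma(e,e')(x)=\partial_a(e\circ F)^T\,(Q^\circ_{aa})^{-1}\,\partial_a(e'\circ F)\Big|_{(x,0)}.$$

**Lemma 2.** *If $e,e',v\in\bar{\mathcal H}$ and $v$ is small, then $e\circ f_v$ and $\Gamma(e,e')$ belong to $\bar{\mathcal H}$. Every quadratic form is the quadratic part of an element of $\mathcal H$.*

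**Proof.** By continuity of $T$, the smooth curve $t\mapsto T(v+te)$ lies in $\bar{\mathcal H}$ for small $t$. So do its derivatives. The first derivative at $t=0$ is $e\circ f_v$, since the saddle point is stationary. For $v=0$ the second derivative is $-\Gamma(e,e)$. Polarization gives $\Gamma(e,e')$.

The quadratic parts of $\mathcal H$ and of $\bar{\mathcal H}$ form the same finite-dimensional space. It contains $P^\circ$, and with $P$ it contains $A^TPA$ and $A^TPSPA$. Congruence by $A$ is injective on this space, hence bijective, so the space also contains $PSP$. Assumption 2 completes the proof. $\square$

Fix a linear map $P\mapsto v_P\in\mathcal H$ such that $v_P$ has quadratic part $x^TPx$. Let $\mathcal P_p$ be the space of degree-$p$ Taylor terms of those elements of $\bar{\mathcal H}$ that are $O(|x|^p)$ at the origin.

**Lemma 3.** *Either the game is linear quadratic in disguise, or there is an even $\kappa>0$ such that $\mathcal P_{2+j\kappa}$ contains every form of its degree, for all $j\ge0$.*

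**Proof.** *Step 1: each $\mathcal P_p$ is zero or contains all forms.* Let $\mathcal J_K$ be the space of order-$K$ Taylor polynomials of elements of $\bar{\mathcal H}$. For small $v\in\mathcal H$, composition with the local diffeomorphism $f_v$ maps $\mathcal J_K$ injectively into itself. Hence composition with $f_v^{-1}$ also preserves $\mathcal J_K$.

Let $\mathfrak g$ consist of the germs of analytic vector fields that vanish at the origin and, acting as derivations, preserve every $\mathcal J_K$. This is a Lie algebra, and it is invariant under transport by $f$. It contains $\frac{d}{dt}f_{tv_P}\circ f^{-1}|_{t=0}$, whose Jacobian is $-SP$.

The Jacobians of the fields in $\mathfrak g$ therefore form a matrix Lie algebra $\mathfrak l$ that contains every $SP$ and is invariant under conjugation by $A$. It also contains

$$2SP_1SP_2=S(P_1SP_2+P_2SP_1)+[SP_1,SP_2].$$

Taking $P_1=yy^T$ and $P_2=zz^T$ gives $P_1SP_2=(y^TSz)yz^T$, and these products span all matrices because $S\ne0$. Thus $SM\in\mathfrak l$ for every matrix $M$. By conjugation, $A^kSM\in\mathfrak l$ for every $M$ and $k\ge0$. Controllability now shows that $\mathfrak l$ contains all matrices.

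Consequently $\mathcal P_p$ is invariant under all the operators $x_i\partial_j$. These act irreducibly on the forms of degree $p$, which proves the claim.

*Step 2: suppose $\mathcal P_p\ne0$ for some $p\ge3$.* Choose $\ell$ with $\ell^TS\ell\neq0$. If $e,e'$ have leading terms $(\ell^Tx)^p$ and $(\ell^Tx)^{p'}$, then $\Gamma(e,e')$ has leading term

$$\tfrac12pp'(\ell^TS\ell)(\ell^TAx)^{p+p'-2}.$$

By Step 1 and induction, $\mathcal P_{2+j(p-2)}$ contains all forms of its degree. Take $\kappa=2(p-2)$.

*Step 3: suppose $\mathcal P_p=0$ for all $p\ge3$.* By analyticity, an element of $\mathcal H$ is determined by its quadratic part. Thus $\bar{\mathcal H}=\mathcal H=\{v_P\}$.

Choose $Y\in\mathfrak g$ with Jacobian $I$. Each Taylor polynomial of $Yv_P-2v_P$ lies in the corresponding $\mathcal J_K$ and has no quadratic part. Hence $Yv_P=2v_P$. Poincaré's theorem states that an analytic field vanishing at the origin with Jacobian $I$ becomes $\sum\xi_i\partial_{\xi_i}$ in analytic coordinates $\xi=\varphi(x)$ with identity Jacobian (Arnold, 1988, Chapter 5). In these coordinates $v_P=\varphi^TP\varphi$.

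Let $v=v_P$ with $P$ small. By Lemma 2, $v_{\tilde P}\circ f_v=v_{A_P^T\tilde PA_P}$ for all $\tilde P$. Thus $\varphi\circ f_v$ and $A_P\varphi$ agree up to sign at each point. Both equal $A_Px+O(|x|^2)$, uniformly in small $P$, so they agree near the origin. Moreover, $Q^\circ(x,a_v(x))=Tv-v\circ f_v$ lies in $\mathcal H$, and therefore equals $\varphi^T(P^\circ+L_P^TJL_P)\varphi$.

Put $\psi=(D^TD)^{-1}D^T(\varphi\circ F-A\varphi)$. Then $(\varphi,\psi)$ has identity Jacobian at the origin. At the points $(x,a_v(x))$ we have $\psi=L_P\varphi$, and both identities in (4) hold.

For $\xi\ne0$, the derivative of $P\mapsto L_P\xi$ at $P=0$ is $P\mapsto-J^{-1}D^TPA\xi$, which is onto. These points thus fill a set with nonempty interior in every neighborhood of the origin. By analyticity, (4) holds near the origin.

Finally, $r$ equals either $Q^\circ$ or $Q^\circ-V^\circ\circ F$, and $V^\circ=\varphi^TP^\circ\varphi$. So $r$ is quadratic in $(\varphi,\psi)$ as well. $\square$

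### 3.2. Oscillating critics and their updates

A trigonometric polynomial below is a finite linear combination of functions $e^{i\omega^T\xi}$, with arbitrary $\omega\in\mathbb R^n$. *Smooth convergence* means convergence of all derivatives, uniformly on compact sets.

**Lemma 4.** *Suppose the game is not linear quadratic in disguise. There are points $y_\delta\to0$, as $\delta\downarrow0$, with the following property. For each real trigonometric polynomial $p$, there are $v_\delta\in\mathcal H$, uniformly bounded on $X$, such that $v_\delta(y_\delta+\delta\xi)\to p(\xi)$ smoothly.*

**Proof.** Let $\lambda$ be an eigenvalue of $A$ of largest modulus, with $\ell^TA=\lambda\ell^T$ and $\ell\neq0$. By controllability, $\ell$ can be scaled so that $\ell_0=\operatorname{Re}\ell$ satisfies $D^T\ell_0\ne0$. Then $S\ell_0\neq0$.

Let $|\lambda|<\mu<1$. In a suitable norm, $|f(x)|\le\mu|x|$ on a small complex ball. Some iterate of $f$ maps a complex neighborhood of $X$ into that ball. By Cauchy's estimates, the iterates $f^k$ are $O(\mu^k)$ in every $C^j(X)$. Taking $\mu^2<|\lambda|$ shows, as in the construction of Koenigs (1884), that

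$$\sigma=\lim_{k\to\infty}\lambda^{-k}\ell^Tf^k$$

exists in $C^\infty(X)$. It satisfies $\sigma(0)=0$ and $\nabla\sigma(0)=\ell$.

Let $j_1+j_2=\nu\in\{2,2+\kappa,2+2\kappa,\dots\}$. By Lemma 3, the complexification of $\bar{\mathcal H}$ contains an $e$ with leading term $(\ell^Tx)^{j_1}(\bar\ell^Tx)^{j_2}$. Its Taylor remainder, composed with $f^k$, is $O(\mu^{k(\nu+1)})$ in every $C^j(X)$. Taking $\mu^{\nu+1}<|\lambda|^\nu$ gives

$$\lambda^{-kj_1}\bar\lambda^{-kj_2}\,e\circ f^k\longrightarrow\sigma^{j_1}\bar\sigma^{j_2}.$$

Hence $s=\operatorname{Re}\sigma$ satisfies $s^\nu\in\bar{\mathcal H}$ for all these $\nu$.

An even smooth function $g$ that vanishes near zero has the form $g(t)=t^2G(t^\kappa)$ with $G$ smooth. Approximating $G$ by polynomials gives $g\circ s\in\bar{\mathcal H}$. By Lemma 2, also $g\circ s\circ f_{v_P}\in\bar{\mathcal H}$ for small $P$.

The gradient of $s\circ f_{v_P}$ at the origin is $A_P^T\ell_0$. Its derivative at $P=0$ is the surjection $P\mapsto-A^TPS\ell_0$. These gradients therefore fill an open ball $O$. After passing to a smaller ball, there is a vector $y_*$ such that

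$$\ell_1^TS\ell_2\ne0,\qquad \ell_1^TAy_*>0\qquad\text{for all }\ell_1,\ell_2\in O.$$

Set $y_\delta=\sqrt\delta\,y_*$.

Given $\omega$, choose $\ell_1,\ell_2\in O$ and $t_0>0$ with $t_0A^T(\ell_1-\ell_2)=\omega$. Let $s_1,s_2$ be functions $s\circ f_{v_P}$ with these gradients. Choose an odd smooth function $h$ that vanishes near zero, has $|h|\le1$, and equals $e^{it_0t/\delta}$ for $t\ge\delta$. Let $g$ be its primitive with $g(0)=0$. Then

$$e_\delta:=\Gamma(g\circ s_1,\bar g\circ s_2)=h(s_1\circ f)\,\bar h(s_2\circ f)\,\Gamma(s_1,s_2)$$

lies in the complexification of $\bar{\mathcal H}$ and is bounded uniformly in $\delta$.

For bounded $\xi$ and small $\delta$, both $s_j\circ f$ exceed $\delta$ at $y_\delta+\delta\xi$. At these points

$$e_\delta=\Gamma(s_1,s_2)\exp\big(it_0(s_1-s_2)\circ f/\delta\big).$$

Since $\Gamma(s_1,s_2)(0)=\frac12\ell_1^TS\ell_2\neq0$, the functions $e_\delta/e_\delta(y_\delta)$ are uniformly bounded. Evaluated at $y_\delta+\delta\xi$, they converge smoothly to $e^{i\omega^T\xi}$.

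Take linear combinations and real parts. Then replace each resulting function by an element of $\mathcal H$ within $\delta$ of it in $C^{\lceil1/\delta\rceil}(X)$. $\square$

Call a function $K(x,\theta,b)$ on $N\times\Theta\times I$ a *kink family* if $N\subset\mathbb R^n$ and $\Theta\subset\mathbb R^{n-1}$ are closed balls, $I$ is a compact interval, and

$$K=K_0(x,\theta,b)+K_1(x,\theta,b)\,|b-\beta(x,\theta)|. \tag{7}$$

Here $K_0,K_1,\beta$ are required to be smooth, $K_1$ to be nowhere zero, $\beta$ to take values in the interior of $I$, and

$$\det[\nabla_x\beta,\ \partial_{\theta_1}\nabla_x\beta,\ \dots,\ \partial_{\theta_{n-1}}\nabla_x\beta]\ne0. \tag{8}$$

For $n=1$ the variable $\theta$ is absent. Write $\tau=(\theta,b)\in\mathbb R^n$.

**Lemma 5.** *Suppose the game is not linear quadratic in disguise. There are $v_0,\dots,v_n\in\mathcal H$ and sets $N\subset f(X)$, $\Theta$, $I$ such that $v_\tau=v_0+\sum\tau_jv_j$ satisfies $\|v_\tau\|\le\rho/2$, and $Tv_\tau(x)$ is a kink family on $N\times\Theta\times I$.*

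**Proof.** *Step 1: a limiting game.* Put $\tilde J=J_{uu}-J_{uw}J_{ww}^{-1}J_{wu}>0$. Since $D$ has full column rank, there is an $\omega$ with

$$E^T\omega=0,\qquad \omega^TB\tilde J^{-1}B^T\omega=2.$$

Let $p_0(\xi)=\frac\pi2\cos(\omega^T\xi)$ and $p_\tau=p_0+\sum\tau_jp_j$, where the trigonometric polynomials $p_j$ are chosen below. Consider the payoff

$$\Pi(\eta,a,\tau)=a^TJa+p_\tau(A\eta+Da).$$

At $(\eta,\tau)=0$, maximization over $w$ leaves $u^T\tilde Ju+\frac\pi2\cos(\omega^TBu)$. Minimization subject to $\omega^TBu=t$ leaves $t^2/2+\frac\pi2\cos t$. This has exactly two minimizers, $t=\pm\pi/2$, and both give nondegenerate minima in $u$.

The two critical points continue to smooth branches $a^\pm(\eta,\tau)$. Denote their values by $V^\pm$ and their next states by $\xi^\pm=A\eta+Da^\pm$. At the origin $\omega^T\xi^\pm=\pm\pi/2$, where the Hessian of $p_0$ vanishes. Hence $\partial_\eta\xi^\pm=A$ there.

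Complete $\omega$ to a basis by $\omega_1,\dots,\omega_{n-1}$. Trigonometric polynomials can interpolate any values and gradients at two distinct points. Let all $p_j$ with $j\ge1$ vanish with their gradients at $\xi^-(0)$. At $\xi^+(0)$, let $p_n=1$, and let $p_j=0$ and $\nabla p_j=\omega_j$ for $j<n$.

By stationarity, $\partial_{\tau_j}V^\pm=p_j(\xi^\pm)$. So at the origin, $\Phi=V^+-V^-$ satisfies

$$\Phi=0,\quad\partial_b\Phi=1,\quad\partial_\theta\Phi=0,\quad\nabla_\eta\Phi=-\pi A^T\omega,\quad\partial_{\theta_j}\nabla_\eta\Phi=A^T\omega_j.$$

Its zero set is a graph $b=\beta(\eta,\theta)$. At the origin $\nabla_\eta\beta=\pi A^T\omega$, and $\partial_{\theta_j}\nabla_\eta\beta$ equals $-A^T\omega_j$ plus a multiple of $A^T\omega$. Thus (8) holds.

*Step 2: the actual game.* Apply Lemma 4 to $p_0,\dots,p_n$. This gives $v_{\delta,\tau}\in\mathcal H$, affine in $\tau$, with $\|v_{\delta,\tau}\|\le M$ for $|\tau|\le1$. Let $x_\delta$ be the preimage of $y_\delta$ under $f$ near the origin, and put $x=x_\delta+\delta\eta$. Then

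$$T(\delta^2v_{\delta,\tau})(x)=V^\circ(x)+\delta^2\inf_{u\in U/\delta}\ \sup_{w\in W/\delta}\Pi_\delta,$$

where

$$\Pi_\delta=R_\delta(u,w)+v_{\delta,\tau}(F(x,\delta a)),\qquad R_\delta=\delta^{-2}\big(Q^\circ(x,\delta a)-V^\circ(x)\big).$$

The payoff $\Pi_\delta$ converges smoothly to $\Pi$. By Assumption 1, uniformly in $\delta$,

$$R_\delta(0,0)=0,\qquad R_\delta(u,0)\ge c|u|^2,\qquad R_\delta(u,w)\le R_\delta(u,0)+C|u||w|-c|w|^2.$$

The other term of $\Pi_\delta$ is bounded by $M$. The infimum can therefore be restricted to a fixed ball, and then the supremum to another fixed ball, with the extrema in their interiors.

On these balls, for small $\delta,\eta,\tau$, the payoff is strongly concave in $w$, because $E^T\omega=0$. Its maximum over $w$ is smooth and converges smoothly to that of $\Pi$. The two minimizers in Step 1 are nondegenerate, and there are no others. Hence, on a fixed neighborhood of $(\eta,\tau)=0$,

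$$\inf_u\sup_w\Pi_\delta=\min(V_\delta^+,V_\delta^-)=\tfrac12(V_\delta^++V_\delta^-)-\tfrac12|V_\delta^+-V_\delta^-|,$$

where $V_\delta^\pm\to V^\pm$ smoothly.

For small $\delta$, the difference $V_\delta^+-V_\delta^-$ is a positive smooth multiple of $b-\beta_\delta(\eta,\theta)$, and $\beta_\delta$ satisfies (8). Fix such a $\delta$ with $\delta^2M\le\rho/2$ and $x_\delta$ in the interior of $f(X)$. Shrinking the neighborhoods gives the claim, with $v_\tau=\delta^2v_{\delta,\tau}$. $\square$

### 3.3. Lower and upper bounds on the size of the critic

Put $\alpha=\max\{n-1,\,2n/3\}$.

The next lemma is related to the lower bounds for linear approximation of ridge functions by Barron (1993) and Siegel and Xu (2024). The exponent $2n/3$ appears in the latter for flat kinks in $L^2$. Bounding a rank through the operator norm of a test kernel is a device familiar from Forster (2002).

We use the following theorem of Hörmander (1973). Let $\chi\in C_c^\infty(\mathbb R^n\times\mathbb R^n)$, and let $\Psi$ be real and smooth with $\det\partial_x\partial_y\Psi\ne0$ on the support of $\chi$. Then the operator with kernel $\chi(x,y)e^{i\Psi(x,y)/h}$ has norm $O(h^{n/2})$ on $L^2$ as $h\downarrow0$.

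**Lemma 6.** *Let $K$ be a kink family. There is $c>0$ such that every linear space $\mathcal L$ of bounded functions on $N$, of dimension at most $d$ with $d\ge1$, satisfies*

$$\sup_\tau\operatorname{dist}(K(\cdot,\tau),\mathcal L)\ge c\,d^{-1/\alpha}.$$

**Proof.** Let $\eta$ be strictly larger than the supremum. It suffices to prove $d\ge c\eta^{-\alpha}$ when $\eta$ is below a fixed constant.

Since $K$ is uniformly continuous, sampling the approximants on fine partitions gives a step function $\tilde K$ with $|K-\tilde K|\le\eta$. All its sections $\tilde K(\cdot,\tau)$ lie in one space of dimension at most $d$. In particular, no measurability of $\mathcal L$ is needed.

Restrict $b$ to a compact interval inside the interior of $I$ whose own interior contains the range of $\beta$. For small $h>0$, define

$$M=\frac{\tilde K(x,\theta,b+h)-2\tilde K(x,\theta,b)+\tilde K(x,\theta,b-h)}{2h}.$$

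This kernel has rank at most $d$. Put $\Lambda(t)=\max(1-|t|,0)$ and $k_1(x,\theta)=K_1(x,\theta,\beta(x,\theta))$. The function $K-k_1|b-\beta|$ has a uniformly Lipschitz derivative in $b$. Therefore

$$M=k_1\Lambda\Big(\frac{b-\beta}h\Big)+O\Big(h+\frac\eta h\Big),\qquad\|M\|_{L^2}\le C\Big(\sqrt h+\frac\eta h\Big). \tag{9}$$

Choose $\zeta(t)=\int z(s)e^{ist}ds$ with $z\in C_c^\infty(1,2)$ and $\int\Lambda\zeta=1$. This is possible because the Fourier transform of $\Lambda$ is positive on $(1,2)$. Let $\chi\ge0$ be a nonzero smooth cutoff supported inside $N\times\Theta$. Define the test kernel

$$G=\chi(x,\theta)\,\zeta\Big(\frac{b-\beta}h\Big).$$

Its $L^1$ norm is $O(h)$, and $k_1$ has constant sign. By (9),

$$\Big|\int MG\Big|\ge ch \tag{10}$$

whenever $h+\eta/h$ is below a fixed constant.

As an operator acting on functions $g(\theta,b)$, the kernel $G$ is given by

$$(Gg)(x)=\iint e^{-is\beta(x,\theta)/h}\chi(x,\theta)z(s)\hat g(\theta,s)\,d\theta\,ds,\qquad\hat g(\theta,s)=\int e^{isb/h}g(\theta,b)\,db.$$

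Plancherel's identity gives $\|\hat g\|_{L^2}=\sqrt{2\pi h}\,\|g\|_{L^2}$. By (8), the phase $s\beta(x,\theta)$ has a nonsingular mixed Hessian in $x$ and $(\theta,s)$. Hörmander's theorem yields $\|G\|_{\rm op}\le Ch^{(n+1)/2}$.

The trace norm of $M$ is at most $\sqrt d\,\|M\|_{L^2}$. Combining this with (9) and (10) gives

$$ch\le C\sqrt d\,\Big(\sqrt h+\frac\eta h\Big)h^{(n+1)/2},\qquad\text{so}\qquad d\ge\frac{c\,h^{1-n}}{h+\eta^2/h^2}.$$

Taking $h$ to be a large constant times $\eta$ gives $d\ge c\eta^{1-n}$. Taking $h=\eta^{2/3}$ gives $d\ge c\eta^{-2n/3}$. $\square$

The lemmas combine to give the main result.

**Theorem 1.** *Let the analytic game of Section 2 satisfy Assumptions 1 and 2, and suppose it is not linear quadratic in disguise. For each $\rho>0$ there is $c>0$ such that every critic space $\mathcal Q$ of dimension $d\ge1$ satisfies*

$$\varepsilon(\mathcal Q)\ge c\,d^{-1/\alpha},\qquad\alpha=\max\{n-1,\,2n/3\}.$$

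**Proof.** Take $v_\tau$ from Lemma 5. Apply (5) to the finitely many functions $v_0,\dots,v_n$, and then apply Lemma 1. This gives

$$\operatorname{dist}((Tv_\tau)\circ F,\mathcal Q)\le C\varepsilon(\mathcal Q)$$

uniformly in $\tau$ and $\mathcal Q$.

For each $x\in N$, choose $z(x)\in\Omega$ with $F(z(x))=x$. The space $\mathcal L=\{Q\circ z:Q\in\mathcal Q\}$ has dimension at most $d$. It approximates every $Tv_\tau$ on $N$ within $C\varepsilon(\mathcal Q)$. Lemma 6 gives the result. $\square$

The matching upper bound uses a theorem of Kashin (1977), in the form due to Garnaev and Gluskin (1984). For $1\le k\le M$, there is a $k$-dimensional subspace of $\mathbb R^M$ whose $\ell_\infty$ distance from each vector $y$ is at most $C\sqrt{\log(2M)/k}\,\|y\|_2$.

**Theorem 2.** *In addition to Assumptions 1 and 2, let $m_2=0$, let $F=f(x)+Bu$ with $B$ invertible, and let $Q^\circ=r=r_0(x)+|u|^2$ with $r_0\ge0$. If $\rho$ is sufficiently small, then for each $\varepsilon\in(0,\frac12)$ there is a critic space with*

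$$\varepsilon(\mathcal Q)\le\varepsilon,\qquad\dim\mathcal Q\le C\varepsilon^{-\alpha}\log^4(1/\varepsilon).$$

**Proof.** Consider $Q=(1+t)r+v\circ F$ with $\|Q-r\|\le\rho$. The cost $r$ is not constant on $F^{-1}(0)$. Hence $|t|\le C\rho$, and $|v|\le C\rho$ on $F(\Omega)$. For small $\rho$, a control outside $U$ cannot improve on $u=0$, so

$$\operatorname{val}Q(x)=(1+t)r_0(x)+\inf_{y\in F(\Omega)}\big\{(1+t)|B^{-1}(y-f(x))|^2+v(y)\big\}.$$

Thus

$$\operatorname{val}Q=(1+t)\big(r_0+|B^{-1}f|^2\big)+g\circ f,$$

where $g$ is an infimum of affine functions. It is concave, and its size and Lipschitz constant on a fixed cube containing $X$ are at most $C$.

It suffices to find a space $\mathcal W$ of the stated dimension that approximates all such $g$ within $C\varepsilon$. One then takes for $\mathcal Q$ the span of $r$, $(r_0+|B^{-1}f|^2)\circ F$ and $\mathcal W\circ f\circ F$, and rescales $\varepsilon$.

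Let $I_h$ denote multilinear interpolation on the dyadic grid of mesh $h$. Up to an error $C\varepsilon$, the function $g$ is its coarsest interpolant plus $L=O(\log(1/\varepsilon))$ differences $I_hg-I_{2h}g$, with $h\ge c\varepsilon$. Each difference is the interpolant of a nodal vector $y_h$ with $O(h^{-n})$ entries, and $\|y_h\|_\infty\le Ch$.

Along a grid line, the second differences of $g$ have one sign and telescope. Their absolute values therefore sum to $O(h)$. There are $O(h^{1-n})$ grid lines. Moreover, $I_{2h}$ is a product of $n$ one-dimensional interpolations, each of $\ell_1$ norm at most 2 on nodal vectors. Telescoping this product gives

$$\|y_h\|_1\le Ch^{2-n},\qquad\text{and hence}\qquad\|y_h\|_2^2\le Ch^{3-n}.$$

Using either the whole nodal space or the subspace quoted above, each level is approximated within $\varepsilon/L$ in dimension at most

$$1+C\min\{h^{-n},\ L^3h^{3-n}\varepsilon^{-2}\}\le CL^3\varepsilon^{-\alpha}.$$

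The last inequality uses the first entry when $h\ge\varepsilon^{2/3}$, and the second when $c\varepsilon\le h\le\varepsilon^{2/3}$. Summing over the levels gives $\mathcal W$. $\square$

Section 4 shows that in every dimension there are problems to which both theorems apply. The exponent in Theorem 1 therefore cannot be improved under its hypotheses.

## 4. Critic size in $H_\infty$ autopilot design for an F-16 aircraft

The short-period model used by Al-Tamimi et al. (2007) has

$$A=\begin{bmatrix}0.906488&0.0816012&-0.0005\\0.0741349&0.90121&-0.000708383\\0&0&0.132655\end{bmatrix},\qquad D=\begin{bmatrix}-0.00150808&0.00951892\\-0.0096&0.00038373\\0.867345&0\end{bmatrix}.$$

Take $Q^\circ=r=|x|^2+u^2-\gamma^2w^2$ with any $\gamma>0$. Let

$$x_{k+1}=f(x_k)+Da_k, \tag{11}$$

where $f$ is analytic, $f(0)=0$, and the Jacobian of $f$ at the origin is $A$.

### 4.1. The linear model

The eigenvalues of $A$ are approximately $0.9817$, $0.8260$ and $0.1327$, and their six products are distinct. The eigenvectors are approximately

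$$(1,\,0.9214,\,0),\qquad(1,\,-0.9860,\,0),\qquad(0.000555,\,0.000868,\,1).$$

Their pairwise inner products are about $0.091$, $0.0014$ and $-0.0003$, so (2) holds.

The column $E$ lies in the plane of the first two eigenvectors and is parallel to neither, while $B$ lies outside that plane. Hence $D$ has rank two and $(A,D)$ is controllable. Assumption 1 holds on a small Lyapunov ellipsoid with sufficiently small $U$ and $W$.

When $f(x)=Ax$ and $\rho$ is small, the 15 quadratic monomials in $(x,u,w)$ have error zero.

### 4.2. The model with a nonlinear drift

Suppose (11) is linear quadratic in disguise. Differentiating the cost identity in (4) at $a=0$ gives $\psi(x,0)=0$. Hence

$$|\varphi(x)|=|x|,\qquad\psi^TJ\psi=a^TJa,\qquad\varphi\circ f=A\varphi.$$

With $y=f(x)$, we get $\varphi(y+Da)=\varphi(y)+D\psi(x,a)$. Differentiation at $a=0$ shows that $\varphi'(y)D=DO(y)$ for all small $y$, where $O(y)^TJO(y)=J$.

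The Jacobian of $a\mapsto\psi(x,a)$ is thus $O(y+Da)$, which preserves $J$ everywhere. A local isometry of a constant nondegenerate metric is affine, so

$$\varphi(y+Da)=\varphi(y)+DO(y)a. \tag{12}$$

Since $\varphi$ preserves the Euclidean norm, $O(y)$ also preserves $D^TD$, and $O(y)^TD^T\varphi(y)=D^Ty$. Only finitely many $2\times2$ matrices preserve both a definite and an indefinite form. As $O(0)=I$, it follows that $O(y)=I$.

So $\varphi(y)$ and $y$ have the same norm and the same projection on the plane spanned by $B$ and $E$. Their remaining components agree up to sign. Analyticity and $\varphi'(0)=I$ give $\varphi(y)=y$, and hence $f(x)=Ax$.

Theorem 1 therefore applies to **every** nonlinear $f$ in (11). For example, after any nonzero cubic term in the angle of attack is added, an inherent Bellman error $\varepsilon$ requires at least $c\,\varepsilon^{-2}$ basis functions.

The derivation of (12) also applies in any dimension with $m_2=0$ and $D=J=I$. Setting $y=0$ then shows directly that $\varphi$ is the identity. Thus $F=f(x)+u$ and $r=|x|^2+|u|^2$ satisfy the hypotheses of both theorems on a small region, whenever $f$ is nonlinear and its Jacobian is stable, invertible and satisfies (2).

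## 5. Conclusion

Among analytic games satisfying Assumptions 1 and 2, the closure property behind linear quadratic Q-learning has no inexpensive approximate version. Unless the game is locally linear quadratic in disguise, an inherent Bellman error $\varepsilon$ costs at least a constant times $\varepsilon^{-\max\{n-1,\,2n/3\}}$ weights, whatever the basis.

The result has definite limits:

- The constant depends on the problem and is not estimated. It is small for a nearly linear quadratic game.
- The error (3) is a worst case over critics near the reference in the supremum norm. A particular run of Q-learning may avoid the oscillating critics used in the proof.
- Process noise and critics that are nonlinear in their weights are not covered.
- The matching upper bound is proved only for fully actuated one-player problems. Other games may need still more weights.

For these games, a high-accuracy guarantee for Q-learning with a basis of moderate size cannot rest on a small value of (3). It has to use further information, such as the smoothness of the critics that the algorithm actually visits.
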